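\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}

\title{Bayesian two-step estimation in differential equation models\\
with a rough regression function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The parameter $\theta$ of a system of ordinary differential equations (ODEs) can be
estimated without solving the system, by fitting a spline to the data and matching its
derivative to the vector field. Bhaumik and Ghosal proved a Bernstein--von Mises theorem for
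the Bayesian form of this two-step method when the true regression function, which need not
solve the ODE, has five derivatives. We study the same posterior for every H\"older smoothness
$\alpha>1/2$, so the regression function may be nowhere differentiable. The posterior of
$\theta$ contracts at the rate $n^{-\min\{1/2,\,(4\alpha-2)/(4\alpha+1)\}}$. If the derivative
of the vector field in $\theta$ has nonzero curl, as in the Lotka--Volterra equations, this rate
is minimax: the rate $n^{-1/2}$ is attainable exactly when $\alpha\ge5/4$, and uniform
consistency exactly when $\alpha>1/2$. We obtain a normal approximation in total variation at all
these rates. At rates slower than $n^{-1/2}$ the posterior dispersion is three times the sampling
dispersion, and after slight undersmoothing, credible intervals shortened by the factor $\sqrt3$
have exact asymptotic coverage. A data-driven number of knots adapts to $\alpha$ at the cost of a
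power of $\log\log n$, and this cost cannot be reduced.
\end{abstract}

\tableofcontents

\section{Introduction}

Consider a regression model $Y=f_\theta(t)+\varepsilon$ with a $d$-dimensional response, whose
mean function is described only through the ODE
\begin{equation}\label{ode}
f_\theta'(t)=F(t,f_\theta(t),\theta),\qquad t\in[0,1],\quad\theta\in\Theta\subset\R^p,
\end{equation}
with a known smooth $F$. A standard example is the Lotka--Volterra system of population dynamics,
\begin{equation}\label{lv}
F(t,y,\theta)=(\theta_1y_1-\theta_2y_1y_2,\ -\theta_3y_2+\theta_4y_1y_2)^T.
\end{equation}
Solutions of \eqref{ode} are smooth. A real system, however, receives inputs that the equation
omits, and its trajectory $f_0$ is only as regular as these inputs allow. A bounded disturbance
that switches on and off leaves $f_0$ merely Lipschitz, and a fractional noise can make it nowhere
differentiable. We ask how well the best fitting parameter can then be estimated, and whether its
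credible intervals remain reliable.

Least squares with a numerical solver (Xue et al., 2010) and generalized profiling (Ramsay et al.,
2007) are accurate but costly ways of estimating $\theta$. The two-step method of Varah (1982) is
much cheaper. It smooths the data and then minimizes the discrepancy between the two sides of
\eqref{ode}. Brunel (2008) and Gugushvili and Klaassen (2012) proved its $\sqrt n$-consistency
for spline and kernel smoothers. Dattner and Klaassen (2015) did so for a variant based on the
integrated equation. These results concern a correctly specified ODE.

Bhaumik and Ghosal (2015) introduced the Bayesian two-step method and allowed misspecification.
Their paper is the closest to the present one. Using B-splines of order $m$ on $k_n$ intervals,
they obtained a Bernstein--von Mises theorem for $f_0\in C^m$, $m\ge5$, and
$n^{1/(2m)}\ll k_n\ll n^{1/8}$. The extension to higher order equations in Bhaumik and Ghosal
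(2017b) reduces to the same conditions for first order equations. Bhaumik and Ghosal (2017a)
obtained efficiency, for $m\ge3$, by projecting on numerical solutions. This needs a solver, and
under misspecification it targets a different parameter. Bhaumik et al.\ (2022) treated partial
differential equations. The Bernstein--von Mises theorems in this line of work are at the rate
$n^{-1/2}$ and rest on a linear approximation of the parameter. The general semiparametric
theorems of Castillo and Rousseau (2015) and Rosa (2026) allow second order corrections, but are
also at the rate $n^{-1/2}$.

In this paper we keep the prior and the parameter of Bhaumik and Ghosal (2015), and treat every
H\"older smoothness $\alpha>1/2$. For systems with nonzero curl the results are as follows.
\begin{center}
\begin{tabular}{lll}
\hline
smoothness & minimax rate, attained by the posterior & rate for unknown $\alpha$\\
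\hline
$\alpha>5/4$ & $n^{-1/2}$ & $n^{-1/2}$\\
$1/2<\alpha\le5/4$ & $n^{-(4\alpha-2)/(4\alpha+1)}$ &
 $(\sqrt{\log\log n}/n)^{(4\alpha-2)/(4\alpha+1)}$\\
$\alpha\le1/2$ & no uniformly consistent estimator exists & \\
\hline
\end{tabular}
\end{center}
For $\alpha<5/4$ the linear approximation is of no use. The leading term of $\theta-\theta_0$ is
then a weighted signed area swept out by the error of the spline fit. We show that the posterior
is nevertheless asymptotically normal in total variation, and we compute its dispersion and the
coverage of its credible intervals.

Several of these phenomena have known analogs for quadratic functionals. Bickel and Ritov (1988)
found the rate $n^{-4(\alpha-r)/(4\alpha+1)}$ and the threshold $2r+1/4$ for the integrated
squared $r$th derivative of a density; see also Birg\'e and Massart (1995). Our exponents
correspond formally to $r=1/2$. The estimators in those papers need a bias correction, whereas here
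antisymmetry removes the leading bias and the uncorrected posterior is optimal. Robins et al.\
(2016) proved asymptotic normality of quadratic estimators at slow rates. A threefold inflation of
the variance of a quadratic term was found for the bootstrap by Cattaneo et al.\ (2014). Our rule
for choosing $k_n$ is that of Lepski (1990), and the factor $\log\log n$ arises as it does in
adaptive testing (Spokoiny, 1996). Under squared error risk, adaptation for a quadratic functional
costs a power of $\log n$ instead (Efromovich and Low, 1996).

Section 2 sets out the notations, the model and the prior. Section 3 states the main results, and
Section 4 extends them to unknown smoothness. Section 5 works out the Lotka--Volterra example. The
theorems are proved in Section 6 and the supporting lemmas in Section 7.

\section{Notations, model assumption and prior specification}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix,
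$\|\cdot\|_F$ for the Frobenius norm, and $\mathrm{mineig}$ for the smallest eigenvalue. For
functions on $[0,1]$, $\|\cdot\|_\infty$ and $\|\cdot\|_2$ are the supremum and $L_2$ norms.
Integrals in $t$ are over $[0,1]$, and $dt$ is often omitted. With $r=\lceil\alpha\rceil-1$, the
norm $\|f\|_{C^\alpha}$ is the maximum of $\|f\|_\infty,\dots,\|f^{(r)}\|_\infty$ and the H\"older
constant of order $\alpha-r$ of $f^{(r)}$. It is nondecreasing in $\alpha$. The relations
$a_n\ll b_n$ and $a_n\lesssim b_n$ mean $a_n=o(b_n)$ and $a_n=O(b_n)$, and $a_n\asymp b_n$ means
$a_n\lesssim b_n\lesssim a_n$. Constants never depend on $n$, on $k_n$, or on the choice of $f_0$
within the class defined below.

The set $\Theta$ is compact. The function $F$ is infinitely differentiable on
$[0,1]\times\R^d\times O$ for an open set $O\supset\Theta$. The data are
\[
Y_i=f_0(x_i)+\varepsilon_i\in\R^d,\qquad i=1,\dots,n.
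\]
The coordinates $\varepsilon_{i,j}$ are i.i.d.\ with a law $P_0$ having mean zero, variance
$\sigma_0^2>0$ and finite fourth moment. The points $x_i\in[0,1]$ are nonrandom, with empirical
distribution function $Q_n$, and we put $D_n=\sup_{t\in[0,1]}|Q_n(t)-t|$. For equally spaced
points $D_n\asymp1/n$.

Let $N(t)$ be the vector of the $k+m-1$ B-splines of order $m\ge2$ with interior knots
$1/k,\dots,(k-1)/k$, where $k=k_n$. Let $X_n$ have rows $N(x_i)^T$. The working model is
$f_j=\beta_j^TN$, $j=1,\dots,d$, with $N(0,\sigma^2)$ errors. As in Bhaumik and Ghosal (2015), the
$\beta_j$ have independent $N(0,nk^{-1}(X_n^TX_n)^{-1})$ priors. They are then independent under
the posterior, with
\begin{equation}\label{post}
\beta_j\mid Y\sim N\big(c_n^{-1}(X_n^TX_n)^{-1}X_n^TY_{,j},\ c_n^{-1}\sigma^2(X_n^TX_n)^{-1}\big),
\qquad c_n=1+\sigma^2k/n,
\end{equation}
where $Y_{,j}$ collects the observations on the $j$th coordinate.

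Fix an infinitely differentiable weight $w$, positive on $(0,1)$, with $w(0)=w(1)=0$. The two-step
parameter minimizes $\int\|f'-F(t,f,\eta)\|^2w$ over $\eta$. The term $\int\|f'\|^2w$ does not
involve $\eta$, so the parameter equals
\begin{equation}\label{crit}
\psi(f)=\arg\min_{\eta\in\Theta}M_f(\eta),\qquad
M_f(\eta)=\frac12\int w\|F(t,f,\eta)\|^2\,dt-\int wF(t,f,\eta)^T\,df(t).
\end{equation}
Ties are broken measurably. A Riemann--Stieltjes integral exists whenever the H\"older exponents of
the integrand and the integrator sum to more than one (Young, 1936). Hence \eqref{crit} defines
$\psi(f)$ for all $f\in C^\alpha$ with $\alpha>1/2$.

Let $\cF_\alpha(L)$ be the set of $f$ such that $\|f\|_{C^\alpha}\le L$ and
\begin{equation}\label{class}
\{\eta:\|\eta-\psi(f)\|\le1/L\}\subset\Theta,\qquad
M_f(\eta)-M_f(\psi(f))\ge\|\eta-\psi(f)\|^2/L\quad\text{for all }\eta\in\Theta.
\end{equation}
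A given $f$ satisfies \eqref{class} for some $L$ exactly when $M_f$ has a unique minimizer, which
is interior and has a nonsingular Hessian. These are the identifiability conditions of Bhaumik and
Ghosal (2015). For $\alpha\le1/2$, a case used only in the lower bound, we admit only Lipschitz
functions to $\cF_\alpha(L)$, so that $\psi$ is defined.

We write $\theta_0=\psi(f_0)$, and $\theta=\psi(f)$ for a draw $f$ from \eqref{post}. The posterior
mean of $f$ is $\hat f$, and $\hat\theta=\psi(\hat f)$. The symbols $P$ and $\E$ refer to the joint
law of the data and the draw. Thus $\theta-\theta_0=O_P(\epsilon_n)$ means that the posterior
contracts at the rate $\epsilon_n$. \emph{Throughout, $f_0$ may vary with $n$ within
$\cF_\alpha(L)$.} All limit statements are therefore uniform over the class.

\section{Main results}

Let $J$ be the Hessian of $M_{f_0}$ at $\theta_0$. For $a=1,\dots,p$, define the following
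functions of $(t,y,\eta)$:
\begin{equation}\label{fields}
g_a=w\sum_{b=1}^p(J^{-1})_{ab}\frac{\partial F}{\partial\eta_b},\quad u_a=-g_a^TF,\quad
v_a=\nabla_yu_a-\frac{\partial g_a}{\partial t},\quad
\Omega_a^{jl}=\frac{\partial g_{a,l}}{\partial y_j}-\frac{\partial g_{a,j}}{\partial y_l}.
\end{equation}
The antisymmetric $d\times d$ matrix $\Omega_a$ is the curl of $g_a$. Unless other arguments are
shown, $v_a$ and $\Omega_a$ are evaluated at $(t,f_0(t),\theta_0)$. Put $A_a=v_a+\Omega_af_0'$ if
$\alpha>1$, and $A_a=0$ if $\alpha\le1$. The relevant scales are
\[
s_n=k^{3/2}/n,\qquad r_n=n^{-1/2}+s_n,\qquad b_n=k^{1-2\alpha}+k^{-1-\alpha}+D_nk^{1-\alpha}.
\]
Here $r_n$ is the order of the random error and $b_n$ that of the bias. We assume that
\begin{equation}\label{cond}
f_0\in\cF_\alpha(L),\qquad 1/2<\alpha\le m,\qquad 1\ll k\ll n^{2/3},\qquad kD_n\to0,\qquad
b_n=O(r_n).
\end{equation}

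\begin{theorem}\label{thm1}
Assume \eqref{cond}, and let $\bar f=\E\hat f$ and $h=f-\bar f$. There is a nonrandom vector
$\mu_n=O(b_n)$ such that, for $a=1,\dots,p$,
\begin{equation}\label{expand}
(\theta-\theta_0-\mu_n)_a=\int A_a^Th+\frac12\int h^T\Omega_ah'+o_P(r_n).
\end{equation}
The two integrals are $O_P(n^{-1/2})$ and $O_P(s_n)$ respectively. The same statements hold, with
the same $\mu_n$, when $(\theta,f)$ is replaced by $(\hat\theta,\hat f)$.
\end{theorem}

\begin{remark}
If $\alpha=m\ge5$ and $n^{1/(2m)}\ll k\ll n^{1/8}$, then $b_n$ and $s_n$ are $o(n^{-1/2})$. In that
case \eqref{expand} is the linearization in Theorem 1 of Bhaumik and Ghosal (2015), and $A_a^T$ is
the $a$th row of their matrix $A$. We ask more of the known functions $F$ and $w$ than they do,
although only finitely many derivatives are used. We also assume throughout the fourth moment that
they need only for unknown $\sigma$.
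\end{remark}

The next theorem gives the shape of the posterior. Define nonnegative definite $p\times p$ matrices
\[
V_{ab}=\int A_a^TA_b,\qquad W_{ab}=\kappa_m\sum_{j<l}\int\Omega_a^{jl}\Omega_b^{jl},\qquad
\kappa_m=\frac1{2\pi}\int_{-\pi}^{\pi}
\left(\frac{\sum_{\nu\in\mathbb Z}(\omega+2\pi\nu)^{1-2m}}
{\sum_{\nu\in\mathbb Z}(\omega+2\pi\nu)^{-2m}}\right)^2d\omega>0.
\]

\begin{theorem}\label{thm2}
Assume \eqref{cond}, and define
\[
\Sigma_n=\frac{\sigma_0^2}nV+\sigma_0^4\,\frac{k^3}{n^2}W,\qquad
\Sigma_n^*=\frac{\sigma^2}nV+(\sigma^4+2\sigma^2\sigma_0^2)\frac{k^3}{n^2}W.
\]
Let $G$ be a fixed $q\times p$ matrix such that
\begin{equation}\label{nondeg}
\liminf_{n\to\infty}r_n^{-2}\,\mathrm{mineig}(G\Sigma_nG^T)>0.
\end{equation}
Then
\begin{gather}
\big\|\Pi\big(G(\theta-\hat\theta)\in\cdot\mid Y\big)-N(0,G\Sigma_n^*G^T)\big\|_{TV}=o_P(1),
\label{bvm}\\
(G\Sigma_nG^T)^{-1/2}G(\hat\theta-\theta_0-\mu_n)\to N(0,I_q)\quad\text{in distribution}.
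\label{clt}
\end{gather}
\end{theorem}

\begin{remark}
The choice $G=I_p$ gives the joint posterior, and a row vector gives a marginal one. For fixed
$f_0$, condition \eqref{nondeg} holds if $k\lesssim n^{1/3}$ and $GVG^T$ is nonsingular, or if
$k\gtrsim n^{1/3}$ and $GWG^T$ is nonsingular. It is not needed for any of the contraction rates.
\end{remark}

A prior on $\sigma^2$ has the same effect as knowing the error variance.

\begin{theorem}\label{thm3}
Give $\sigma^2$ a fixed inverse gamma prior, and given $\sigma^2$ let the $\beta_j$ be independent
$N(0,nk^{-1}\sigma^2(X_n^TX_n)^{-1})$. Then Theorems \ref{thm1} and \ref{thm2} hold with
$\Sigma_n^*=\sigma_0^2V/n+3\sigma_0^4k^3W/n^2$.
\end{theorem}

To state the consequences, put $\epsilon_n(\alpha)=n^{-\min\{1/2,\,(4\alpha-2)/(4\alpha+1)\}}$.

\begin{corollary}\label{cor1}
Let $m\ge2$, $D_n=O(n^{-2/3})$ and $f_0\in\cF_\alpha(L)$ with $\alpha>1/2$. Take $\sigma=\sigma_0$
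or use the prior of Theorem \ref{thm3}. In (b) and (c) assume \eqref{nondeg}.
\begin{itemize}
\item[(a)] If $k\asymp n^{\max\{1/3,\,2/(4\alpha+1)\}}$, then $\theta-\theta_0$ and
$\hat\theta-\theta_0$ are $O_P(\epsilon_n(\alpha))$.
\item[(b)] If $\alpha>5/4$ and $k\asymp n^{1/3}/\log n$, then \eqref{bvm} and \eqref{clt} hold with
$\mu_n=0$ and $\Sigma_n=\Sigma_n^*=\sigma_0^2V/n$.
\item[(c)] If $\alpha\le5/4$ and $n^{2/(4\alpha+1)}\ll k\ll n^{2/3}$, they hold with $\mu_n=0$,
$\Sigma_n=\sigma_0^4s_n^2W$ and $\Sigma_n^*=3\Sigma_n$. For $q=1$, the equal tailed credible
interval of level $\Pr(|N(0,1)|\le x)$ has limiting coverage $\Pr(|N(0,1)|\le\sqrt3\,x)$. The
interval obtained from the draws $\hat\theta+(\theta-\hat\theta)/\sqrt3$ has limiting coverage
equal to its level.
\end{itemize}
\end{corollary}

In (c), the length of the interval exceeds $\epsilon_n(\alpha)$ by a factor that may grow as slowly
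as we please. The next theorem shows that the rate in (a) cannot be improved. Its infimum is over
all estimators, including randomized ones such as a draw from any posterior.

\begin{theorem}\label{thm4}
Let $\alpha\ge1/2$, let the errors be normal, and let the design be arbitrary. Suppose that
$W\ne0$ at some fixed $f_*\in\cF_{\max(\alpha,2)}(L)$. Then there is $c>0$ such that
\[
\liminf_{n\to\infty}\ \inf_{\tilde\theta}\ \sup_{f_0\in\cF_\alpha(2L)}
P\big(\|\tilde\theta-\psi(f_0)\|\ge c\,\epsilon_n(\alpha)\big)\ge\frac13.
\]
In particular, the rate $n^{-1/2}$ is unattainable for $\alpha<5/4$, and no estimator is uniformly
consistent for $\alpha=1/2$.
\end{theorem}

\begin{remark}
The last conclusion passes to the larger classes with $\alpha<1/2$. The condition $W\ne0$ says that
one of the fields $\partial F/\partial\eta_b$, at $\eta=\psi(f_*)$, has nonzero curl at some point
of the trajectory $f_*$. For curl-free systems, including $d=1$, our upper bounds remain valid, but
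we do not claim that they are optimal.
\end{remark}

\section{Extension}

For smooth regression functions the question of adaptation does not arise, as Bhaumik and Ghosal
(2015, Remark 3) observe. For $\alpha<5/4$ it does, since the best $k$ depends on $\alpha$. Fix any
working variance $\sigma^2>0$, and write $\hat\theta_k$ and $\theta_k$ for the estimator and the
posterior draw based on $k$ intervals. Put
\[
l_n=\log\log n,\qquad\rho(k)=\sqrt{l_n}\,k^{3/2}/n,\qquad
\cK_n=\big\{2^j\lceil(n/l_n)^{1/3}\rceil:j=0,1,\dots\big\}\cap[1,n^{2/3}/\log n].
\]
For a constant $C_*$, select
\[
\hat k=\min\big\{k\in\cK_n:\ \|\hat\theta_k-\hat\theta_{k'}\|\le C_*\rho(k')
\text{ for all }k'\in\cK_n\text{ with }k'\ge k\big\},
\]
and use the posterior \eqref{post} with $k=\hat k$. Define
\[
\bar\epsilon_n(\alpha)=\max\big\{n^{-1/2},\ (\sqrt{l_n}/n)^{(4\alpha-2)/(4\alpha+1)}\big\}.
\]

\begin{theorem}\label{thm5}
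(a) Let $m\ge2$ and $D_n=O(n^{-2/3})$. There is a constant $C_0$, depending on
$F,w,\Theta,m,L,\sigma,P_0$ but not on $\alpha$, with the following property. If $C_*\ge C_0$, then
for every $\alpha>1/2$ and $f_0\in\cF_\alpha(L)$,
\[
\theta_{\hat k}-\theta_0=O_P(\bar\epsilon_n(\alpha)).
\]
(b) Let the errors be normal and the design arbitrary, and let $W\ne0$ at some fixed
$f_*\in\cF_2(L)$. For $1/2<\alpha_1<\alpha_2\le5/4$ there is $c>0$ such that
\[
\liminf_{n\to\infty}\ \inf_{\tilde\theta}\ \sup_{\alpha_1\le\alpha\le\alpha_2}\
\sup_{f_0\in\cF_\alpha(2L)}
P\big(\|\tilde\theta-\psi(f_0)\|\ge c\,\bar\epsilon_n(\alpha)\big)\ge\frac12.
\]
\end{theorem}

\begin{remark}
Theorem \ref{thm5} concerns contraction. We make no claim about the coverage of credible sets based
on $\hat k$.
\end{remark}

\section{Example}

Consider the system \eqref{lv}, and fix $f_0=(f_{01},f_{02})^T$ with positive, nonconstant
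components. Here $M_{f_0}$ is quadratic in $\eta$. Its Hessian $J$ is block diagonal, with positive
definite blocks
\[
\int wf_{01}^2\begin{pmatrix}1&-f_{02}\\-f_{02}&f_{02}^2\end{pmatrix},\qquad
\int wf_{02}^2\begin{pmatrix}1&-f_{01}\\-f_{01}&f_{01}^2\end{pmatrix}.
\]
So \eqref{class} holds for some $L$ whenever $\theta_0$ is interior to $\Theta$. From
\eqref{fields},
\[
(\Omega_1^{12},\dots,\Omega_4^{12})^T=wJ^{-1}(0,f_{01},0,f_{02})^T.
\]
The inverses of both blocks have positive entries, so $W_{aa}>0$ for every $a$. Hence
\eqref{nondeg} holds for each of the four parameters when $k\gtrsim n^{1/3}$. Since $W$ has rank at
most two, it fails for $G=I_4$ when $k\gg n^{1/3}$. Any solution of the system with positive,
nonconstant components and an interior parameter can serve as $f_*$ in the lower bounds.

For instance, if the trajectory is only known to be Lipschitz, the minimax rate is $n^{-2/5}$, and
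the posterior attains it with $k\asymp n^{2/5}$. With slightly more knots, a $95\%$ credible
interval for any one parameter has limiting coverage of about $99.93\%$. Shortening it by the
factor $\sqrt3$ restores $95\%$.

\section{Proofs}

We first rewrite the posterior. Let $K_i(t)=N(t)^T(X_n^TX_n)^{-1}N(x_i)$, and let
$S_nf=\sum_iK_if(x_i)$ be the least squares spline fit to a function $f$. Let $z\sim N(0,I_{nd})$
be independent of $\varepsilon$, both being viewed as $n$ blocks of length $d$. By \eqref{post}, a
posterior draw is
\begin{equation}\label{rep}
f=\bar f+h,\qquad\bar f=c_n^{-1}S_nf_0,\qquad h=\sum_iK_ie_i,\qquad
e=c_n^{-1}\varepsilon+\tau z,\qquad\tau=\sigma c_n^{-1/2}.
\end{equation}
Setting $z=0$ gives $\hat f$. In both cases the coordinates of $e$ are i.i.d., centered, and have
bounded fourth moment. Of $c_n$ we use only that it is nonrandom and equals $1+O(k/n)$.

For a bounded vector function $A$ and a bounded antisymmetric matrix function $\Omega$, define a
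vector $\ell[A]$ and a matrix $T[\Omega]$ by their blocks
\[
\ell[A]_i=\int AK_i,\qquad T[\Omega]_{ii'}=\frac12\int\Omega\,(K_iK_{i'}'-K_i'K_{i'}).
\]
The matrix $T[\Omega]$ is symmetric and its diagonal blocks vanish. Moreover
\begin{equation}\label{forms}
\int A^Th=\ell[A]^Te,\qquad\int h^T\Omega h'=e^TT[\Omega]e.
\end{equation}
Both forms have mean zero, and their second moments are at most constant multiples of
$\|\ell[A]\|^2$ and $\|T[\Omega]\|_F^2$. We abbreviate $\ell_a=\ell[A_a]$ and $T_a=T[\Omega_a]$.

Next, with $\nu$ denoting a multi-index, put
\[
\cI(f)=-J^{-1}\nabla M_f(\theta_0),\qquad
\Delta(f)=\max_{|\nu|\le2}\,\sup_{\eta\in\Theta}|\partial^\nu(M_f-M_{f_0})(\eta)|.
\]
Then $\cI(f_0)=0$ and $\cI_a(f)=\int u_a(t,f,\theta_0)\,dt+\int g_a(t,f,\theta_0)^Tdf$. Finally,
let $\lambda_n=\max(1,k^{1-\alpha})$. Since $\alpha>1/2$,
\begin{equation}\label{lam}
\frac{\lambda_nk}n=s_n\lambda_nk^{-1/2}=o(s_n),\qquad\text{and}\qquad
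\frac{\lambda_n^2}n\le\frac{b_nk}n\ \text{ if }\alpha\le1.
\end{equation}
Thus $\lambda_nn^{-1/2}\le n^{-1/2}+b_n+k/n$ in all cases. Under \eqref{cond} this quantity is
$O(r_n)$, and if $\alpha\le1$ then $\lambda_nn^{-1/2}=o(r_n)$.

\begin{proof}[Proof of Theorem \ref{thm1}]
Put $\mu_n=\cI(S_nf_0)$, which is $O(b_n)$ by Lemma \ref{lem3}. By Lemma \ref{lem4} and
\eqref{lam}, we have $\Delta(f)=o_P(1)$ and
\begin{equation}\label{score}
\cI_a(f)=\mu_{n,a}+\ell[\bar A_a]^Te+\tfrac12e^TT[\bar\Omega_a]e+o_P(r_n).
\end{equation}
Here $\bar\Omega_a=\Omega_a(t,\bar f,\theta_0)$ and
$\bar A_a=v_a(t,\bar f,\theta_0)+\bar\Omega_a\bar f'$.

Lemma \ref{lem1} gives $\|\bar\Omega_a-\Omega_a\|_\infty\to0$. It also gives
$\|\bar A_a-A_a\|_\infty\to0$ if $\alpha>1$, and $\|\bar A_a\|_\infty\lesssim\lambda_n$ if
$\alpha\le1$. By Lemma \ref{lem2}(a) and \eqref{lam}, both $\|T[\bar\Omega_a]-T_a\|_F$ and
$\|\ell[\bar A_a]-\ell_a\|$ are $o(r_n)$, so the bars in \eqref{score} may be removed. The same
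lemma gives the orders of the two forms. Thus $\cI(f)=O_P(r_n)$, and Lemma \ref{lem5} yields
$\theta-\theta_0=\cI(f)+o_P(r_n)$. The argument applies equally with $z=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
The matrices $V$ and $W$ are bounded. Passing to subsequences, we may assume that $V/(nr_n^2)$ and
$s_n^2W/r_n^2$ converge.

\emph{Step 1: weak limits.} By Lemma \ref{lem2}(a), the entries of $\ell_a$ are uniformly $o(r_n)$
and $\|T_a\|=o(r_n)$, while $\|\ell_a\|$ and $\|T_a\|_F$ are $O(r_n)$. Apply Lemma \ref{lem6} to
the characteristic function of a linear combination of the expansions of the coordinates of
$\hat\theta$. With the variances from Lemma \ref{lem2}(b), this gives \eqref{clt}.

Let $H$ be the $p\times nd$ matrix with rows $\tau(\ell_a+c_n^{-1}T_a\varepsilon)^T/r_n$.
Subtracting the two expansions in Theorem \ref{thm1},
\begin{equation}\label{diff}
(\theta-\hat\theta)_a/r_n=(Hz)_a+\tau^2z^TT_az/(2r_n)+o_P(1).
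\end{equation}
The variances of $\ell_a^TT_b\varepsilon$ and $\varepsilon^TT_aT_b\varepsilon$ are at most constant
multiples of $\|\ell_a\|^2\|T_b\|^2$ and $\|T_a\|_F^2\|T_b\|^2$, and so are $o(r_n^4)$. Hence Lemma
\ref{lem2}(b) gives
\begin{equation}\label{HH}
HH^T=r_n^{-2}\big(\sigma^2V/n+2\sigma^2\sigma_0^2s_n^2W\big)+o_P(1).
\end{equation}
The quadratic terms in \eqref{diff} have dispersion matrix $\sigma^4s_n^2W/r_n^2+o(1)$. Now apply
Lemma \ref{lem6}(b) conditionally on the data. It shows that the posterior law of
$G(\theta-\hat\theta)/r_n$ converges weakly, in probability, to the nonsingular law
$N(0,\lim r_n^{-2}G\Sigma_n^*G^T)$.

\emph{Step 2: a decomposition of the draw.} An $o_P$ remainder says nothing about total variation,
so a further argument is needed. We condition on all but $q$ Gaussian coordinates, as in the
stratification method of Davydov et al.\ (1998), choosing these coordinates from the data.

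Let $B=(GHH^TG^T)^{1/2}$. By \eqref{nondeg} and \eqref{HH}, its eigenvalues lie in a fixed compact
subset of $(0,\infty)$ outside a set of data of vanishing probability, which we discard. The matrix
$U=H^TG^TB^{-1}$ has orthonormal columns, and $GHU=B$. Write $z=UZ+z^\perp$ with $Z=U^Tz$. Then
$Z\sim N(0,I_q)$ is independent of $(\varepsilon,z^\perp)$.

For $x\in\R^q$, let $f_x$ be given by \eqref{rep} with $z^\perp+Ux$ in place of $z$. Put
\[
\Phi(x)=G(\psi(f_x)-\hat\theta)/r_n.
\]
The function $\Phi$ depends only on $(\varepsilon,z^\perp)$, and
$\Phi(Z)=G(\theta-\hat\theta)/r_n$. We claim that for each fixed $R$, with probability tending to
one, $\Phi$ is continuously differentiable on $\{\|x\|<R\}$, and that
\begin{equation}\label{claim}
\sup_{\|x\|<R}\|\Phi'(x)-B\|=o_P(1).
\end{equation}

\emph{Step 3: proof of the claim.} Put $\phi_y=\tau\sum_iK_i(Uy)_i$, so that $f_x=f+\phi_{x-Z}$.
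All bounds below are uniform over $\|x\|<R$ and $\|y\|\le1$. By Lemma \ref{lem1},
\begin{gather*}
\|\phi_y\|_\infty\lesssim(k/n)^{1/2},\qquad\|\phi_y\|_2\lesssim n^{-1/2},\qquad
\|\phi_y'\|_2\lesssim kn^{-1/2},\\
\|h\|_\infty=o_P(1),\qquad\|h\|_2=O_P(k^{1/2}n^{-1/2}),\qquad\|h'\|_2=O_P(k^{3/2}n^{-1/2}).
\end{gather*}
Together with $\|\bar f'\|_\infty\lesssim\lambda_n$, these give
\begin{equation}\label{aux}
\|f_x-f_0\|_\infty=o_P(1),\qquad\|\phi_y\|_2(1+\|f'\|_2+\|f_x'\|_2)=O_P(r_n).
\end{equation}
Apply the identity \eqref{star} to the $\eta$-derivatives of $M$. By \eqref{aux}, this gives
$\Delta(f_x)\le\Delta(f)+O_P(r_n)=o_P(1)$. By Lemma \ref{lem5}, $\theta_x=\psi(f_x)$ is the only
zero of $\nabla M_{f_x}$ near $\theta_0$, it equals $\theta_0+o_P(1)$, and the Hessian there is
$J+o_P(1)$. The implicit function theorem and \eqref{star} show that $\theta_x$ is continuously
differentiable in $x$. Its derivative in the direction $y$ is $(I_p+o_P(1))\xi$, where
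\[
\xi_a=\int\phi_y^T\{v_a(t,f_x,\theta_x)+\Omega_a(t,f_x,\theta_x)f_x'\}.
\]
By \eqref{aux}, replacing the arguments of $v_a$ and $\Omega_a$ by $(t,f_0,\theta_0)$ costs
$o_P(r_n)$. Therefore
\[
\xi_a=\int\phi_y^T(v_a+\Omega_a\bar f')+\int\phi_y^T\Omega_ah'
+\int\phi_y^T\Omega_a\phi_{x-Z}'+o_P(r_n).
\]
The first integral is $\tau\ell_a^TUy+o(r_n)$. For $\alpha>1$ this follows from
$\|\bar f'-f_0'\|_\infty\to0$, and for $\alpha\le1$ from \eqref{lam}. The third integral is
$O_P(k/n)=o_P(r_n)$.

For the second integral, note that $\bar\Omega_a$ vanishes at $0$ and $1$ and has derivative
$O(\lambda_n)$. Integration by parts gives
\[
\Big|\int(\phi_y^T\Omega_ah'+\phi_y'^T\Omega_ah)\Big|\lesssim
\|\Omega_a-\bar\Omega_a\|_\infty(\|\phi_y\|_2\|h'\|_2+\|\phi_y'\|_2\|h\|_2)
+\lambda_n\|\phi_y\|_2\|h\|_2=o_P(s_n).
\]
Up to $o_P(r_n)$, the second integral therefore equals
\[
\frac12\int(\phi_y^T\Omega_ah'-\phi_y'^T\Omega_ah)=\tau(Uy)^TT_ae.
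\]
Given the data, $U^TT_az$ is a centered normal vector with dispersion at most $\|T_a\|^2I_q$, so it
is $o_P(r_n)$. We may thus replace $e$ by $c_n^{-1}\varepsilon$. Collecting terms,
$\xi=r_nHUy+o_P(r_n)$. Since $GHU=B$ and $\|H\|=O_P(1)$, this proves \eqref{claim}.

\emph{Step 4: total variation.} Suppose that nonrandom maps $\Psi_n:\R^q\to\R^q$ satisfy
$\Psi_n(0)=0$ and $\Psi_n'\to I_q$ uniformly on each ball. On a fixed ball about the origin,
$\Psi_n$ tends uniformly to the identity, is eventually injective, and eventually covers the ball
of half the radius. By a change of variables, the law of $\Psi_n(Z)$ dominates a measure whose
density tends to the standard normal density on the smaller ball. As the ball is arbitrary, the law
tends to $N(0,I_q)$ in total variation.

Apply this to $B^{-1}(\Phi-\Phi(0))$, conditionally on $(\varepsilon,z^\perp)$ and along
subsequences on which \eqref{claim} holds almost surely for all integers $R$. After averaging over
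$z^\perp$, we find that the laws of $\Phi(Z)$ and $\Phi(0)+BZ$ given $Y$ differ by $o_P(1)$ in
total variation. In particular the second law has the weak limit found in Step 1. It is a
convolution with $N(0,B^2)$, so its density has a bounded Lipschitz constant. Weak convergence then
forces pointwise convergence of the densities, again along almost surely convergent subsequences.
Scheff\'e's lemma gives \eqref{bvm}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
Given $\sigma$, the posterior is \eqref{post} with $c_n=1+k/n$. Let $P_X$ be the projection on the
columns of $X_n$. The posterior of $\sigma^2$ is inverse gamma with shape $nd/2+O(1)$, and twice
its scale equals
\[
\sum_jY_{,j}^T(I_n-c_n^{-1}P_X)Y_{,j}+O(1)=nd\sigma_0^2+O_P(\sqrt n+k+nk^{-2\alpha}).
\]
Here we used $\|\varepsilon\|^2=nd\sigma_0^2+O_P(\sqrt n)$, $\|P_X\varepsilon_{,j}\|^2=O_P(k)$,
$(1-c_n^{-1})\|Y_{,j}\|^2=O_P(k)$ and Lemma \ref{lem1}(b). The cross term is centered with variance
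$O(n)$. Since $k\ll n^{2/3}$, it follows that
\[
\sigma^2-\sigma_0^2=O_P(n^{-1/2}+k/n+k^{-2\alpha})=o_P(k^{-1/2}).
\]
The conditional posteriors of the $d(k+m-1)$ coefficients given $\sigma$ and given $\sigma_0$ have
the same mean and proportional dispersions. For $\sigma$ near $\sigma_0$, their Kullback--Leibler
divergence is $O(k(\sigma^2-\sigma_0^2)^2)=o_P(1)$. By Pinsker's inequality, the posterior of $f$
is within $o_P(1)$ in total variation of the posterior given $\sigma=\sigma_0$. Theorems
\ref{thm1} and \ref{thm2} apply to the latter.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor1}]
The classes with $\alpha>1/2$ are nested, so we may take $\alpha\le2$. For $k\ll n^{2/3}$ we then
have $kD_n\to0$ and
\begin{equation}\label{bsimple}
b_n\lesssim k^{1-2\alpha}+n^{-2/3}.
\end{equation}
In (a), this gives $b_n\lesssim r_n\asymp\epsilon_n(\alpha)$. In (b), $b_n$ and $s_n$ are
$o(n^{-1/2})$. In (c), $b_n$ and $n^{-1/2}$ are $o(s_n)$. Now apply Theorems
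\ref{thm1}--\ref{thm3}. In (c), by \eqref{bvm}, the credible interval has end points
$G\hat\theta\pm x(3G\Sigma_nG^T)^{1/2}+o_P(r_n)$. The coverage statements follow from \eqref{clt}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm4}]
We use a mixture over random signs, as in Bickel and Ritov (1988) and Birg\'e and Massart (1995).
The perturbations are small loops, whose signed area does not depend on the sign. In this proof
$\cI$, $\Delta$, $\Omega_a$ and $A_a=v_a+\Omega_af_*'$ are computed at $f_*$.

Since $W\ne0$, there are $a,j,l$ and an interval of length $t_*>0$ on which $\Omega_a^{jl}$ is
bounded below by a positive constant. Take a smooth function $\chi\not\equiv0$ with compact support
in $(0,1)$. Let $\varphi$ have coordinates $\varphi_j=\chi''$ and $\varphi_l=\chi'$, the others
being zero. Then
\[
\int\varphi=0,\qquad\int(\varphi_j\varphi_l'-\varphi_l\varphi_j')=2\int(\chi'')^2>0.
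\]
Divide the interval into $K$ equal open cells, and retain those with at most $2n/K$ design points.
At least $K/2$ cells are retained. Let $t_\nu$ be their left end points. For signs $\xi_\nu=\pm1$
and $0<\delta\le1$, define
\[
h(t)=\delta\sum_\nu\xi_\nu\,\varphi\big(K(t-t_\nu)/t_*\big).
\]
By \eqref{star}, we have $\Delta(f_*+h)\lesssim\delta+K\delta^2$ and
\begin{equation}\label{loop}
\cI_a(f_*+h)=\int A_a^Th+\frac12\int\Omega_a^{jl}(h_jh_l'-h_lh_j')+O(\delta^2+K\delta^3).
\end{equation}
The first term is $O(\delta/K)$, because $A_a$ is Lipschitz and $\int\varphi=0$. The second term
equals $\delta^2\sum_\nu\{\Omega_a^{jl}(t_\nu)\int(\chi'')^2+O(1/K)\}$. For large $K$ it is at
least a positive multiple of $K\delta^2$.

Let $1/2\le\alpha\le5/4$ and $\delta=c_0K^{-\alpha}$. Then $\|h\|_{C^\alpha}\lesssim c_0$, and the
second term dominates \eqref{loop} as $K\to\infty$. Take $c_0$ small and then $K$ large. Lemma
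\ref{lem5} gives, for all signs and uniformly in $\alpha$,
\begin{equation}\label{sep}
f_*+h\in\cF_\alpha(2L),\qquad\|\psi(f_*+h)-\psi(f_*)\|\ge c_1c_0^2K^{1-2\alpha},
\end{equation}
with a constant $c_1>0$.

Let $\mathcal L_K$ be the likelihood ratio, relative to $f_*$, of the mixture over independent
uniform signs. Let $\tilde h$ be an independent perturbation with parameters $K'\ge K$ and
$\delta'$. A retained cell of $\tilde h$ contributes at most a constant times $\delta\delta'n/K'$
in absolute value to $\sum_ih(x_i)^T\tilde h(x_i)$. Average over the signs of $\tilde h$ and use
$\cosh x\le e^{x^2/2}$ to obtain
\begin{equation}\label{chi}
\E_{f_*}(\mathcal L_K\mathcal L_{K'})
=\E\exp\Big(\sigma_0^{-2}\sum_ih(x_i)^T\tilde h(x_i)\Big)
\le\exp\big(C_1\delta^2\delta'^2n^2/K'\big).
\end{equation}
For $K=\lceil n^{2/(4\alpha+1)}\rceil$ and small $c_0$, this gives
$\E_{f_*}\mathcal L_K^2\le e^{C_1c_0^4}\le5/4$. The mixture is then within $1/4$ in total variation
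of the law under $f_*$, so the two error probabilities of any test sum to at least $3/4$. Apply this
to the test that rejects when $\|\tilde\theta-\psi(f_*)\|$ is at least half the bound in
\eqref{sep}. This proves the theorem for $\alpha\le5/4$.

For $\alpha>5/4$, fix a large $K$, the signs, and then a small $\delta$. By \eqref{loop},
$\cI_a(f_*+h)+\cI_a(f_*-h)>0$. Changing the sign of $h$ if necessary, Lemma \ref{lem5} shows that
$\psi(f_*+h)\ne\psi(f_*)$ and that the segment from $f_*$ to $f_*+h$ lies in $\cF_\alpha(2L)$. Cut
the segment into $\lceil\sqrt n\rceil$ equal steps. Across one of them, $\psi$ changes by at least
a positive multiple of $n^{-1/2}$. The likelihood ratio of its two end points has second moment at
most $\exp(\|h\|_\infty^2/\sigma_0^2)\le5/4$, and the same testing argument applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm5}]
(a) We may take $\alpha\le2$. Use the same $z$ in \eqref{rep} for every $k$, and write $f_k$ and
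$\hat f_k$ for the draw and the posterior mean. The quantities $b_n,r_n,s_n,\lambda_n$ now depend
on $k$. The grid $\cK_n$ is geometric, has $O(\log n)$ points, and satisfies
$s_n\le(\log n)^{-3/2}$. By \eqref{bsimple}, $\sum_{k\in\cK_n}(b_n+r_n)\to0$. Lemmas \ref{lem1}(d)
and \ref{lem4} therefore give an event of probability tending to one on which, for all the
functions $f_k$ and $\hat f_k$ at once, $\|h\|_\infty\le1$ and Lemma \ref{lem5} applies. We work on
this event.

Define $k^\circ$ by $\rho(k^\circ)=\bar\epsilon_n(\alpha)$, that is,
\[
k^\circ=\max\big\{(n/l_n)^{1/3},\ (n/\sqrt{l_n})^{2/(4\alpha+1)}\big\}.
\]
Choose $k^*\in\cK_n$ with $k^*/k^\circ\to\infty$, which is possible as $\alpha>1/2$. The divergence
may be arbitrarily slow, so it suffices to show that $\theta_{\hat k}-\theta_0=O_P(\rho(k^*))$.

Let $k\ge k^*$. Then $b_n+n^{-1/2}\lesssim\rho(k^\circ)$. Expand $\cI_a(\hat f_k)$ by Lemma
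\ref{lem4}. By Lemmas \ref{lem2} and \ref{lem3} and by \eqref{lam}, the terms other than the
quadratic form have expected absolute value at most a constant times
\[
b_n+\lambda_nn^{-1/2}+\lambda_nk/n+s_n^2
\lesssim\rho(k)\big\{(k^\circ/k)^{3/2}+\lambda_nk^{-1/2}+s_n\big\}.
\]
The sum of the braces over the grid points $k\ge k^*$ tends to zero. So these terms are
$o_P(\rho(k))$, uniformly over $k\ge k^*$.

The matrix $T[\bar\Omega_a]/s_n$ has Frobenius norm $O(1)$ and operator norm $O(k^{-1/2})$. These
bounds do not depend on $\alpha$, because $\|J^{-1}\|\le L/2$ and $\|\bar f\|_\infty\lesssim L$.
Use Lemma \ref{lem6}(b) with $x=\pm\sqrt{l_n}$ and Markov's inequality. Then use Lemma
\ref{lem6}(a) with a smoothed indicator function. This yields a constant $C_2$, free of $\alpha$,
such that
\[
P\big(|e^TT[\bar\Omega_a]e|>C_2\rho(k)\big)\le2(\log n)^{-2}+O(k^{-1/2}).
\]
The sum of these bounds over $\cK_n$ tends to zero. By Lemma \ref{lem5} there is thus a constant
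$C_0$, free of $\alpha$, such that with probability tending to one
\[
\|\hat\theta_k-\theta_0\|\le C_0\rho(k)/2\quad\text{for all }k\in\cK_n,\ k\ge k^*.
\]
If $C_*\ge C_0$, this implies $\hat k\le k^*$. Comparing $\hat\theta_{\hat k}$ with
$\hat\theta_{k^*}$ then gives $\|\hat\theta_{\hat k}-\theta_0\|\le2C_*\rho(k^*)$.

It remains to pass to the draw. The term $\cI(S_nf_0)$ cancels in $\cI(f_k)-\cI(\hat f_k)$. By
Lemmas \ref{lem2} and \ref{lem4}, the expectation of
$\max_{k\le k^*}\|\cI(f_k)-\cI(\hat f_k)\|$ on our event is at most a constant times
\[
\sum_{k\in\cK_n,\,k\le k^*}(\lambda_nn^{-1/2}+s_n)\lesssim\rho(k^*).
\]
For $\alpha\ge1$, the last bound follows from $n^{-1/2}\le\rho(k)$ on $\cK_n$. For $\alpha<1$, both
terms increase geometrically, and they are $O(\rho(k^*))$ at $k=k^*$. Two applications of Lemma
\ref{lem5} now give
\[
\|\theta_{\hat k}-\theta_0\|\le2\|\cI(f_{\hat k})\|
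\le4\|\hat\theta_{\hat k}-\theta_0\|+O_P(\rho(k^*))=O_P(\rho(k^*)).
\]

(b) For a power of two $K$, define $\alpha_K$ by $K^{2\alpha_K+1/2}=n/\sqrt{l_n}$. Keep those $K$
for which $\alpha_K\in[\alpha_1,\alpha_2]$. Their number $N_n$ is of order $\log n$. Use the
perturbations from the proof of Theorem \ref{thm4} with $\delta=c_0K^{-\alpha_K}$. By \eqref{sep},
the perturbed functions lie in $\cF_{\alpha_K}(2L)$, and they move $\psi$ by at least
$2c\,\bar\epsilon_n(\alpha_K)$, where $c=c_1c_0^2/2$.

Since $\delta^2=c_0^2\sqrt{Kl_n}/n$, the bound \eqref{chi} with $C_1c_0^4\le1/2$ gives
\[
\E_{f_*}(\mathcal L_K\mathcal L_{K'})\le\exp\big(\tfrac12l_n\sqrt{K/K'}\big),\qquad K\le K'.
\]
There are $O(N_n\log l_n)$ pairs with $K'/K\le l_n^4$, and each contributes at most
$\sqrt{\log n}$. Every other pair contributes at most $e^{1/l_n}$. Hence the average of the
$\mathcal L_K$ has second moment $1+o(1)$. The error probabilities of any test of $f_*$ against the
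combined mixture therefore sum to at least $1-o(1)$.

Consider the test that rejects when $\|\tilde\theta-\psi(f_*)\|\ge c\,\bar\epsilon_n(\alpha_2)$. A
rejection under $f_*\in\cF_{\alpha_2}(2L)$ is an estimation error of the required size. An
acceptance under an alternative of scale $K$ implies an error of at least
$2c\,\bar\epsilon_n(\alpha_K)-c\,\bar\epsilon_n(\alpha_2)\ge c\,\bar\epsilon_n(\alpha_K)$. The
assertion follows.
\end{proof}

\section{Appendix}

In this section we assume \eqref{cond}, except that $b_n=O(r_n)$ is not required. We use the
following known facts.
\begin{itemize}
\item[(S1)] The B-splines are nonnegative and sum to one. Each is supported on at most $m$
consecutive knot intervals and has derivative $O(k)$. For $0<\gamma\le m$, every $f\in C^\gamma$ is
within $O(k^{-\gamma}\|f\|_{C^\gamma})$ of a spline in the supremum norm (de Boor, 1978, Chapters
IX, X and XII).
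\item[(S2)] The eigenvalues of $k\int NN^T$ lie in a compact subset of $(0,\infty)$ that depends
only on $m$ (Zhou et al., 1998, Lemma 6.1).
\item[(S3)] If a positive definite band matrix has its spectrum in a compact subset of
$(0,\infty)$, then the $(\nu,\nu')$ entry of its inverse is at most $Ce^{-c|\nu-\nu'|}$ in absolute
value. The constants $C,c>0$ depend only on that set and the bandwidth (Demko et al., 1984).
\end{itemize}
Integration by parts shows that, for every Lipschitz function $\phi$,
\begin{equation}\label{koksma}
\Big|\int\phi\,dQ_n-\int\phi\,dt\Big|\le D_n\int|\phi'|.
\end{equation}

The first lemma collects properties of the spline fit.

\begin{lemma}\label{lem1}
The following hold for $r=0,1$.
\begin{itemize}
\item[(a)] For some $c>0$, $|K_i^{(r)}(t)|\lesssim k^{r+1}n^{-1}e^{-ck|t-x_i|}$. For every $c>0$,
$\sum_ie^{-ck|t-x_i|}\lesssim n/k$.
\item[(b)] $\|S_nf_0-f_0\|_\infty\lesssim k^{-\alpha}$ and $\|(S_nf_0)'\|_\infty\lesssim\lambda_n$.
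If $\alpha>1$, then $\|(S_nf_0-f_0)'\|_\infty\lesssim k^{1-\alpha}$.
\item[(c)] For $\|y\|\le1$, $\|\sum_iK_iy_i\|_\infty\lesssim(k/n)^{1/2}$ and
$\|\sum_iK_i^{(r)}y_i\|_2\lesssim k^rn^{-1/2}$.
\item[(d)] For $h$ in \eqref{rep}, $\sup_t\E\|h^{(r)}(t)\|^4\lesssim k^{4r}(k/n)^2$ and
$\E\|h\|_\infty^4\lesssim s_n^2$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\Gamma_n=(k/n)X_n^TX_n$. This is a band matrix, and by \eqref{koksma},
$\|\Gamma_n-k\int NN^T\|\lesssim kD_n\to0$. The first part of (a) follows from (S1)--(S3). The
second holds because an interval of length $1/k$ contains at most $n/k+2nD_n\lesssim n/k$ design
points.

By (a), $S_n$ is bounded in the supremum norm. It fixes splines, so (S1) gives the first bound in
(b). On a knot interval, $S_nf_0$ differs by $O(k^{-\alpha})$ from a Taylor polynomial of $f_0$ of
degree $\lceil\alpha\rceil-1$. By Markov's inequality for polynomials, their derivatives differ by
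$O(k^{1-\alpha})$. This gives the other two bounds.

By (a), $\sum_i|K_i^{(r)}|^2\lesssim k^{2r+1}/n$, $\sum_i|K_i^{(r)}|\lesssim k^r$ and
$\int|K_i^{(r)}|\lesssim k^r/n$. Part (c) follows by the Cauchy--Schwarz inequality. The first
bound in (d) follows from $\E\|h^{(r)}(t)\|^4\lesssim(\sum_i|K_i^{(r)}(t)|^2)^2$. Finally,
equivalence of norms on polynomials of degree less than $m$ gives
$\|h\|_\infty^4\lesssim k\int\|h\|^4$.
\end{proof}

The next lemma gives the sizes and the covariances of the forms in \eqref{forms}.

\begin{lemma}\label{lem2}
(a) We have $\max_i\|\ell[A]_i\|\lesssim\|A\|_\infty/n$ and
\[
\|\ell[A]\|\lesssim\|A\|_\infty n^{-1/2},\qquad\|T[\Omega]\|\lesssim\|\Omega\|_\infty k/n,\qquad
\|T[\Omega]\|_F\lesssim\|\Omega\|_\infty s_n.
\]
(b) We have $\ell_a^T\ell_b=(V_{ab}+o(1))/n$ and $\frac12\tr(T_aT_b)=s_n^2(W_{ab}+o(1))$.
\end{lemma}

\begin{proof}
Lemma \ref{lem1}(a) gives the bounds on $\ell[A]$. It also gives
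$\|T[\Omega]_{ii'}\|\lesssim\|\Omega\|_\infty(k/n)^2e^{-c'k|x_i-x_{i'}|}$ for some $c'>0$. Summing
over a row bounds the operator norm, and summing all squares bounds the Frobenius norm.

The functions $A_a$ and $\Omega_a$ are bounded and equicontinuous over the class. Since
$K_i(x_{i'})=K_{i'}(x_i)$ and $S_n1=1$, we have $\int K_i\,dQ_n=1/n$. By \eqref{koksma},
$\int K_i=(1+O(kD_n))/n$. The decay of $K_i$ now gives $n\,\ell[A_a]_i=A_a(x_i)+o(1)$ uniformly in
$i$. As $D_n\to0$, the first claim in (b) follows.

For a scalar function $\phi$, let $\mathcal D[\phi]=\frac12\int\phi\,(NN'^T-N'N^T)$. For bounded
$\phi$, this is a band matrix with bounded entries. From the definition of $T_a$,
\[
\frac12\tr(T_aT_b)=\frac{k^2}{n^2}\sum_{j<l}
\tr\big(\Gamma_n^{-1}\mathcal D[\Omega_a^{jl}]\,\Gamma_n^{-1}\mathcal D[\Omega_b^{jl}]^T\big).
\]
We evaluate the trace by comparison with circulant matrices, following Gray (2006). Call two
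sequences of matrices of order $k+m-1$ equivalent if their operator norms are bounded and their
difference has Frobenius norm $o(\sqrt k)$. Equivalence is preserved by products, and by inverses
when these are bounded. Equivalent matrices have traces differing by $o(k)$.

All but $O(1)$ of the basis functions are integer translates, in the variable $kt$, of the cardinal
B-spline $B_m$. Let $\Gamma^\circ$ and $\mathcal D^\circ$ be the circulants whose entries at lag
$\nu$ are $\int_\R B_m(x)B_m(x-\nu)\,dx$ and $\int_\R B_m(x)B_m'(x-\nu)\,dx$. Let
$\Lambda_\phi$ be the diagonal matrix with entries $\phi(\nu/(k+m-1))$. Then $\Gamma_n$ is
equivalent to $\Gamma^\circ$. For $\phi$ in a bounded equicontinuous family, $\mathcal D[\phi]$ is
equivalent to $\Lambda_\phi\mathcal D^\circ$. Up to equivalence, $\Lambda_\phi$ commutes with
$\Gamma^\circ$ and $\mathcal D^\circ$, and hence with $(\Gamma^\circ)^{-1}$. The last matrix is
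bounded, by the formula for its symbol below. A circulant has a constant diagonal, so
\[
\frac1k\tr\big(\Gamma_n^{-1}\mathcal D[\phi]\Gamma_n^{-1}\mathcal D[\chi]^T\big)
=\Big(\int\phi\chi\Big)\frac1k\|(\Gamma^\circ)^{-1}\mathcal D^\circ\|_F^2+o(1).
\]
The Fourier transform of $B_m$ has squared modulus $(2\sin(\omega/2)/\omega)^{2m}$. By Poisson
summation, the symbols of $\Gamma^\circ$ and $\mathcal D^\circ$ are
\[
(2\sin(\omega/2))^{2m}\sum_\nu(\omega+2\pi\nu)^{-2m}\qquad\text{and}\qquad
\pm\sqrt{-1}\,(2\sin(\omega/2))^{2m}\sum_\nu(\omega+2\pi\nu)^{1-2m}.
\]
Both are continuous, and the first is strictly positive. The eigenvalues of the circulants are the
values of the symbols on a uniform grid. Thus
$k^{-1}\|(\Gamma^\circ)^{-1}\mathcal D^\circ\|_F^2\to\kappa_m$ by convergence of Riemann sums.
\end{proof}

The next two lemmas concern functionals of the form
\[
I(f)=\int u(t,f)\,dt+\int g(t,f)^T\,df,
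\]
where $u$ and $g$ are smooth and $g(0,\cdot)=g(1,\cdot)=0$. Define $v$ and $\Omega$ from $u$ and
$g$ as in \eqref{fields}. The constants depend on $u$ and $g$ only through bounds on finitely many
derivatives over a compact set. They are therefore uniform for $I=\cI_a$. They are also uniform for
$I(f)=\partial^\nu M_f(\eta)$, with $\nu$ fixed and $\eta$ in a compact subset of $O$. We start
with the bias.

\begin{lemma}\label{lem3}
For Lipschitz functions $f$ and $h$,
\begin{equation}\label{star}
I(f+h)-I(f)=\int_0^1\!\!\int_0^1h^T\{v(t,f+sh)+\Omega(t,f+sh)(f'+sh')\}\,dt\,ds.
\end{equation}
Moreover $|I(f_0)|\lesssim1$ and $|I(S_nf_0)-I(f_0)|\lesssim b_n$. The function $M_{f_0}$ is smooth
on $O$ and may be differentiated under the integral signs.
\end{lemma}

\begin{proof}
To get \eqref{star}, differentiate $I(f+sh)$ in $s$ and integrate the term $\int g^Th'$ by parts.
There are no boundary terms.

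Let $\alpha\le1$. Put $f_{[0]}=S_nf_0$, and for $j\ge1$ let $f_{[j]}$ be the piecewise linear
interpolant of $f_0$ with mesh $(2^jk)^{-1}$. For all $j\ge0$,
$\|f_{[j]}-f_0\|_\infty\lesssim(2^jk)^{-\alpha}$ and
$\|f_{[j]}'\|_\infty\lesssim(2^jk)^{1-\alpha}$. By \eqref{star},
\[
|I(f_{[j+1]})-I(f_{[j]})|\lesssim(2^jk)^{1-2\alpha}.
\]
For $j\ge1$, $I(f_{[j]})$ differs by $O((2^jk)^{1-2\alpha})$ from a Riemann--Stieltjes sum for
$I(f_0)$, and so it converges to $I(f_0)$. Summing over $j$ gives the bound $k^{1-2\alpha}$.
Starting instead from the interpolant with mesh one gives $|I(f_0)|\lesssim1$. The convergence is
locally uniform in $\eta$ for each $\partial^\nu M_{f_{[j]}}(\eta)$, which justifies
differentiation under the integral signs.

Let $\alpha>1$. Only the bias bound needs proof. Put $\zeta=S_nf_0-f_0$ and
$A=v(t,f_0)+\Omega(t,f_0)f_0'$. By \eqref{star} and Lemma \ref{lem1}(b),
\[
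I(S_nf_0)-I(f_0)=\int A^T\zeta+O(k^{1-2\alpha}).
\]
The function $A$ is H\"older of order $\gamma=\min(\alpha-1,1)$. As in Lemma \ref{lem1}(b),
$\|A-S_nA\|_\infty\lesssim k^{-\gamma}$. Replacing $A$ by $S_nA$ thus costs
$O(k^{1-2\alpha}+k^{-1-\alpha})$. The normal equations give $\int(S_nA)^T\zeta\,dQ_n=0$. Since
$\|(S_nA)'\|_\infty\lesssim k$, the bound \eqref{koksma} yields
$|\int(S_nA)^T\zeta\,dt|\lesssim D_nk^{1-\alpha}$.
\end{proof}

The following lemma is the main estimate. Bounding the cubic term by the integral of its absolute
value would require $k\ll n^{1/2}$, and so would cover only $\alpha>3/4$. Cancellation in that term
extends the expansion to $k\ll n^{2/3}$, and hence to all $\alpha>1/2$.

\begin{lemma}\label{lem4}
Let $f=\bar f+h$ be as in \eqref{rep}, possibly with $z=0$, and let $E_n=\{\|h\|_\infty\le1\}$. Put
$\bar\Omega=\Omega(t,\bar f)$ and $\bar A=v(t,\bar f)+\bar\Omega\bar f'$. Then
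$P(E_n^c)\lesssim s_n^2$, and
\[
I(f)=I(S_nf_0)+\ell[\bar A]^Te+\tfrac12e^TT[\bar\Omega]e+R_n,\qquad
\E(|R_n|1_{E_n})\lesssim\lambda_nk/n+s_n^2.
\]
Moreover $\E(\Delta(f)1_{E_n})\lesssim b_n+r_n$.
\end{lemma}

\begin{proof}
The bound on $P(E_n^c)$ follows from Lemma \ref{lem1}(d). By \eqref{star},
$|I(\bar f)-I(S_nf_0)|\lesssim\lambda_nk/n$. On $E_n$, a Taylor expansion inside \eqref{star} gives
\[
I(f)-I(\bar f)=\int\bar A^Th+\frac12\int h^T\bar\Omega h'
+\frac13\sum_{j=1}^d\int h_j\,h^T\frac{\partial\Omega}{\partial y_j}(t,\bar f)\,h'
+O\Big(\lambda_n\int\|h\|^2+\int\|h\|^3\|h'\|\Big).
\]
By Lemma \ref{lem1}(d) and H\"older's inequality, the last term has expectation
$O(\lambda_nk/n+s_n^2)$.

The cubic term is a sum of at most $d^3$ expressions of the form
\[
\sum_{i_1,i_2,i_3}\gamma_{i_1i_2i_3}\,e_{i_1,j_1}e_{i_2,j_2}e_{i_3,j_3}.
\]
The coefficients are nonrandom. By Lemma \ref{lem1}(a), they satisfy
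\[
|\gamma_{i_1i_2i_3}|\lesssim\int|K_{i_1}K_{i_2}K_{i_3}'|
\lesssim(k/n)^3\exp\big(-c'k\,\mathrm{diam}\{x_{i_1},x_{i_2},x_{i_3}\}\big).
\]
Hence $\sum\gamma^2\lesssim n(n/k)^2(k/n)^6=k^4/n^3$. We split the sum into three parts.
\begin{itemize}
\item Terms with three distinct indices are centered. Two of them are uncorrelated unless their
index sets agree. Their sum has second moment $O(k^4/n^3)$.
\item In a term with exactly two equal indices, write the product of the two corresponding factors
as its mean plus a centered variable. The centered parts contribute $O(k^4/n^3)$ to the second
moment as before, because fourth moments are bounded. The means contribute a linear form in $e$
with coefficients $O(k^2/n^2)$, whose second moment is again $O(k^4/n^3)$.
\item Terms with three equal indices have total expected absolute value $O(n(k/n)^3)=O(s_n^2)$.
\end{itemize}
Since $(k^4/n^3)^{1/2}=\{(k/n)s_n^2\}^{1/2}\le k/n+s_n^2$, the bound on $R_n$ follows.

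Together with Lemmas \ref{lem2}(a) and \ref{lem3} and with \eqref{lam}, this gives
\begin{equation}\label{L1}
\E\big(|I(f)-I(f_0)|1_{E_n}\big)\lesssim b_n+r_n.
\end{equation}
Let $O'\subset O$ be a compact neighborhood of $\Theta$. Every smooth function $\phi$ on $O$
satisfies
\[
\sup_\Theta|\phi|\lesssim\sum_{|\nu|\le p}\int_{O'}|\partial^\nu\phi(\eta)|\,d\eta.
\]
To see this, multiply $\phi$ by a cutoff function and integrate the derivative
$\partial_1\cdots\partial_p$ of the product. Apply this to the derivatives of $M_f-M_{f_0}$ of
order at most two, and use \eqref{L1} for each $\eta$ under the integral. This proves the last
claim.
\end{proof}

The next lemma transfers expansions of $\cI$ to the minimizer.

\begin{lemma}\label{lem5}
There are constants $\Delta_0,\rho_0,C>0$ such that the following hold for every Lipschitz $f$ with
$\Delta(f)\le\Delta_0$. The minimizer $\psi(f)$ is unique, and it is the only zero of $\nabla M_f$
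in the open ball of radius $\rho_0$ about $\theta_0$. The Hessian of $M_f$ at $\psi(f)$ is
$J+O(\Delta(f))$. Condition \eqref{class} holds for $f$ with $2L$ in place of $L$. Finally,
\[
\|\psi(f)-\theta_0-\cI(f)\|\le C\Delta(f)\|\cI(f)\|\le\tfrac12\|\cI(f)\|.
\]
\end{lemma}

\begin{proof}
By \eqref{class}, $\mathrm{mineig}(J)\ge2/L$. By Lemma \ref{lem3}, the derivatives of $M_{f_0}$ up
to order three are uniformly bounded. Choose $\rho_0\le1/(2L)$ so that the Hessian of $M_{f_0}$ is
at least $\frac3{2L}I_p$ on the ball. For small $\Delta_0$, the Hessian of $M_f$ is at least
$L^{-1}I_p$ there. On all of $\Theta$,
\begin{equation}\label{growth}
M_f(\eta)-M_f(\theta_0)\ge\|\eta-\theta_0\|^2/L-2\Delta(f).
\end{equation}
Hence, for small $\Delta_0$, every minimizer lies in the open ball, where $M_f$ is strongly convex.
This gives uniqueness, and also
\[
\|\psi(f)-\theta_0\|\le L\|\nabla M_f(\theta_0)\|\lesssim\|\cI(f)\|\lesssim\Delta(f).
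\]
The Hessian of $M_f$ is therefore $J+O(\Delta(f))$ on the segment from $\theta_0$ to $\psi(f)$, so
\[
0=\nabla M_f(\theta_0)+\{J+O(\Delta(f))\}(\psi(f)-\theta_0).
\]
This proves the final bound. After decreasing $\Delta_0$, the ball of radius $1/(2L)$ about
$\psi(f)$ lies in $\Theta$. Quadratic growth with constant $1/(2L)$ follows from strong convexity
inside the ball about $\theta_0$, and from \eqref{growth} outside it.
\end{proof}

The last lemma is standard. Part (a) is a case of the invariance principle for multilinear forms of
Rotar' (1979). We include the short proof.

\begin{lemma}\label{lem6}
Let $\mathcal Q(e)=\ell^Te+\frac12e^TTe$, where $T$ is symmetric with zero diagonal. Let $e$ have
i.i.d.\ centered coordinates with variance $\varsigma^2$ and fourth moment bounded by a constant.
Let $\zeta\sim N(0,\varsigma^2I)$.
\begin{itemize}
\item[(a)] For every function $\chi$ with a bounded third derivative,
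\[
|\E\chi(\mathcal Q(e))-\E\chi(\mathcal Q(\zeta))|\lesssim
\|\chi'''\|_\infty\big(\max_\nu|\ell_\nu|+\|T\|\big)\big(\|\ell\|^2+\|T\|_F^2\big).
\]
\item[(b)] For complex $x$ with $|x|\varsigma^2\|T\|\le1/2$,
\[
\E e^{x\mathcal Q(\zeta)}=\exp\Big\{\frac{x^2}2
\Big(\varsigma^2\|\ell\|^2+\frac{\varsigma^4}2\|T\|_F^2\Big)\big(1+O(|x|\,\|T\|)\big)\Big\}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) Replace the coordinates of $e$ by those of $\zeta$ one at a time. The form is affine in the
$\nu$th coordinate. Its slope is independent of that coordinate and has third absolute moment at
most a constant times $(\ell_\nu^2+\sum_{\nu'}T_{\nu\nu'}^2)^{3/2}$. The first two moments of
$e_\nu$ and $\zeta_\nu$ agree, so by Taylor's theorem the replacement costs at most a constant
times $\|\chi'''\|_\infty$ times this quantity. Sum over $\nu$, using
$\sum_{\nu'}T_{\nu\nu'}^2\le\|T\|^2$.

(b) By scaling, take $\varsigma=1$. Rotate so that $T$ is diagonal with entries $t_\nu$, and let
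$\tilde\ell$ be the rotated vector. Since $\sum_\nu t_\nu=0$, the exponent equals
\[
\sum_\nu\Big\{\frac{x^2\tilde\ell_\nu^2}{2(1-xt_\nu)}-\frac12\log(1-xt_\nu)-\frac{xt_\nu}2\Big\}.
\]
Expanding each term in $xt_\nu$ completes the proof.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{bg15} Bhaumik, P. and Ghosal, S. (2015). Bayesian two-step estimation in differential
equation models. \emph{Electron. J. Stat.} 9, 3124--3154. Numbering refers to the November 2014
version, arXiv:1411.0793.
\bibitem{bg17a} Bhaumik, P. and Ghosal, S. (2017a). Efficient Bayesian estimation and uncertainty
quantification in ordinary differential equation models. \emph{Bernoulli} 23, 3537--3570.
\bibitem{bg17b} Bhaumik, P. and Ghosal, S. (2017b). Bayesian inference for higher-order ordinary
differential equation models. \emph{J. Multivariate Anal.} 157, 103--114. arXiv:1505.04242.
\bibitem{bsg} Bhaumik, P., Shi, W. and Ghosal, S. (2022). Two-step Bayesian methods for generalized
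regression driven by partial differential equations. \emph{Bernoulli} 28, 1625--1647.
\bibitem{br} Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives:
sharp best order of convergence estimates. \emph{Sankhy\=a A} 50, 381--393.
\bibitem{bm} Birg\'e, L. and Massart, P. (1995). Estimation of integral functionals of a density.
\emph{Ann. Statist.} 23, 11--29.
\bibitem{bru} Brunel, N. J.-B. (2008). Parameter estimation of ODE's via nonparametric estimators.
\emph{Electron. J. Stat.} 2, 1242--1267.
\bibitem{cr} Castillo, I. and Rousseau, J. (2015). A Bernstein--von Mises theorem for smooth
functionals in semiparametric models. \emph{Ann. Statist.} 43, 2353--2383.
\bibitem{ccj} Cattaneo, M. D., Crump, R. K. and Jansson, M. (2014). Bootstrapping density-weighted
average derivatives. \emph{Econometric Theory} 30, 1135--1164.
\bibitem{dk} Dattner, I. and Klaassen, C. A. J. (2015). Optimal rate of direct estimators in systems
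of ordinary differential equations linear in functions of the parameters. \emph{Electron. J. Stat.}
9, 1939--1973.
\bibitem{dls} Davydov, Yu. A., Lifshits, M. A. and Smorodina, N. V. (1998). \emph{Local Properties
of Distributions of Stochastic Functionals}. American Mathematical Society.
\bibitem{db} de Boor, C. (1978). \emph{A Practical Guide to Splines}. Springer.
\bibitem{dms} Demko, S., Moss, W. F. and Smith, P. W. (1984). Decay rates for inverses of band
matrices. \emph{Math. Comp.} 43, 491--499.
\bibitem{el} Efromovich, S. and Low, M. (1996). On optimal adaptive estimation of a quadratic
functional. \emph{Ann. Statist.} 24, 1106--1125.
\bibitem{gray} Gray, R. M. (2006). Toeplitz and circulant matrices: a review. \emph{Found. Trends
Commun. Inf. Theory} 2, 155--239.
\bibitem{gk} Gugushvili, S. and Klaassen, C. A. J. (2012). $\sqrt n$-consistent parameter estimation
for systems of ordinary differential equations: bypassing numerical integration via smoothing.
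\emph{Bernoulli} 18, 1061--1098.
\bibitem{lep} Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise.
\emph{Theory Probab. Appl.} 35, 454--466.
\bibitem{ram} Ramsay, J. O., Hooker, G., Campbell, D. and Cao, J. (2007). Parameter estimation for
differential equations: a generalized smoothing approach. \emph{J. R. Stat. Soc. B} 69, 741--796.
\bibitem{rob} Robins, J., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2016). Asymptotic
normality of quadratic estimators. \emph{Stochastic Process. Appl.} 126, 3733--3759.
\bibitem{rosa} Rosa, P. (2026). Semiparametric Bernstein--von Mises theorems from Stein's method.
arXiv:2609.37939.
\bibitem{rot} Rotar', V. I. (1979). Limit theorems for polylinear forms. \emph{J. Multivariate
Anal.} 9, 511--530.
\bibitem{spo} Spokoiny, V. G. (1996). Adaptive hypothesis testing using wavelets. \emph{Ann.
Statist.} 24, 2477--2498.
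\bibitem{var} Varah, J. M. (1982). A spline least squares method for numerical parameter estimation
in differential equations. \emph{SIAM J. Sci. Stat. Comput.} 3, 28--46.
\bibitem{xue} Xue, H., Miao, H. and Wu, H. (2010). Sieve estimation of constant and time-varying
coefficients in nonlinear ordinary differential equation models by considering both numerical error
and measurement error. \emph{Ann. Statist.} 38, 2351--2387.
\bibitem{you} Young, L. C. (1936). An inequality of the H\"older type, connected with Stieltjes
integration. \emph{Acta Math.} 67, 251--282.
\bibitem{zsw} Zhou, S., Shen, X. and Wolfe, D. A. (1998). Local asymptotics for regression splines
and confidence regions. \emph{Ann. Statist.} 26, 1760--1782.
\end{thebibliography}

\end{document}
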